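\documentclass[preprint,11pt]{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bin}{\mathit{in}}
\newcommand{\may}{\mathit{may}}
\newcommand{\same}{\mathit{same}}
\newcommand{\diff}{\mathit{diff}}

\begin{document}

\begin{frontmatter}
\title{Computing the Cuts of a Balanced Flow Without Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the minimum cuts underlying a balanced flow can be computed by monotone operations alone. For every fixed equality graph with $n$ nodes and $m$ edges, we give circuits with $O(n^5m^3)$ gates of the types $\min$, $\max$ and $+$. Their inputs are real numbers: the budgets, the negated prices and a negated threshold. They compute the total surplus above the threshold exactly, and decide whether the surplus of a given buyer exceeds it. The construction is randomized; with high probability, the resulting circuit is correct on all inputs. The known circuits of polynomial size use subtraction, and without $\min$ gates some graphs require size $2^{\Omega(\sqrt n)}$. We also prove that equality networks whose budgets increase and whose prices decrease affinely with Boolean variables have, up to a polynomial, exactly the power of monotone Boolean circuits.
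\end{abstract}
\end{frontmatter}

\section{Introduction}
Combinatorial algorithms for linear Fisher and Arrow-Debreu markets~\cite{DPSV,DM15} repeatedly identify the buyers who are left with much unspent money and raise the prices of the goods that these buyers want. The buyers in question are found by means of a balanced flow in an equality network.

An \textit{equality graph} is a bipartite graph without isolated nodes on a set $B$ of buyers and a set $C$ of goods. We write $n=|B|+|C|$, and $m$ for the number of edges. Given positive budgets $e_b$ and positive prices $p_c$, the \textit{equality network} has a source $s$, a sink $t$, and three kinds of arcs:
\begin{enumerate}
\item an arc of capacity $e_b$ from $s$ to every buyer $b$;
\item an arc of capacity $p_c$ from every good $c$ to $t$;
\item an arc of infinite capacity from $b$ to $c$ for every edge $bc$.
\end{enumerate}
The \textit{surplus} $r(b)$ is the part of $e_b$ that a flow leaves unused. A maximum flow is \textit{balanced} if $\sum_b r(b)^2$ is as small as possible, and from now on $r$ refers to such a flow. Darwish and Mehlhorn~\cite{DaM} obtain $r$ from one parametric flow computation~\cite{GGT}. They replace $e_b$ by $\max(0,e_b-\lambda)$ and follow the minimum cut as $\lambda\ge0$ varies. The buyers with $r(b)>\lambda$, together with their neighbours and $s$, form the source side of a minimum cut. Its capacity is $\sum_b\max(0,e_b-\lambda)-\sigma(\lambda)$, where
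\[ \sigma(\lambda)=\sum_{b\in B}\max(0,r(b)-\lambda) \]
is the \textit{surplus above $\lambda$}.

The parametric approach rests on monotonicity: the source side can only grow when a budget rises, a price falls, or $\lambda$ falls. The computation itself is not monotone, since it subtracts flows from capacities and branches on the results. We ask whether this is necessary. \textit{Can these cuts be computed by polynomially many monotone operations?} To be precise, a \textit{$(\min,\max,+)$-circuit} is a fixed sequence of binary operations $\min$, $\max$ and $+$, applied to the inputs, the constant $0$ and earlier results. This is a standard model of dynamic programming~\cite{JS}. We fix the graph, and the inputs are the numbers $e_b$, $-p_c$ and $-\lambda$.

With subtraction, polynomial size is known to suffice. Hertrich and Sering~\cite{HS} compute maximum flows by such circuits, and $(\max,+,-)$-circuits of polynomial size exist for all families of integral polytopes over which one can optimize in polynomial time~\cite{Virtual}. The exact subtraction-free methods that we know of, namely dynamic programming over a tree decomposition and the tree of self-avoiding walks~\cite{Weitz,JungShah}, have exponential size on general graphs. There is also a reason to expect a negative answer. For unit budgets and prices and $|B|=|C|$, the condition $\sigma(0)=0$ says that there is a perfect matching. As a function of the \textit{edges}, this condition needs monotone Boolean circuits of superpolynomial size~\cite{Razborov}, and in fact of size $2^{n^{\Omega(1)}}$~\cite{CGRSS}.

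We show that the answer is nevertheless positive. For every equality graph, a $(\min,\max,+)$-circuit of size $O(n^5m^3)$ computes $\sigma(\lambda)$. For each buyer $b$, another such circuit computes a number that is positive exactly if $r(b)>\lambda$. The size does not depend on the magnitude or precision of the inputs. We then determine which Boolean functions these cuts can express, when budgets increase and prices decrease affinely with the variables. Up to a polynomial, the smallest network for a function has the size of its smallest monotone Boolean circuit. For one buyer and one good, the circuit upper bound is the theorem of Beimel and Weinreb~\cite{BW} on weighted threshold functions, which we use in our proof.

Our circuits are obtained by random choices, and we do not give an explicit construction. They take $\lambda$ as an input and output neither the individual surpluses nor the flow. They are not meant to compete with flow algorithms in running time.

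The closest technique is the analysis of belief propagation for minimum cost flows by Gamarnik, Shah and Wei~\cite{GSW}. From it we take the comparison of an unrolled tree with an optimal flow along a long walk, and the use of random costs~\cite{MVV} to make that flow unique. Our recurrence can be read as their message passing, with other boundary conditions and with each convex message stored by its breakpoints, indexed by slope. The point is that in this form it is monotone in the supplies. Fixing a leaf of the tree according to the orientation of a cycle is an idea of Weitz~\cite{Weitz}.

Section~\ref{sec:closure} translates the problem into one about closed sets. Section~\ref{sec:real} constructs the circuits, and Section~\ref{sec:boolean} proves the equivalence with monotone Boolean circuits.

\section{Maximum Closed Sets}\label{sec:closure}
Let $D=(V,A)$ be a simple digraph with node weights $y\in\mathbb R^V$, and write $y(X)=\sum_{v\in X}y_v$. A set of nodes is \textit{closed} if no arc leaves it. Finding a closed set of maximum weight is a minimum cut problem~\cite{Picard}. The \textit{marginal} of a node $\rho$ is
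\[ \Delta_\rho(y)=\max\{y(X): X\text{ closed},\ \rho\in X\}-\max\{y(X): X\text{ closed},\ \rho\notin X\}. \]
It is positive exactly if every maximum closed set contains $\rho$.

\begin{lemma}\label{lem:balanced}
Direct the edges of an equality graph from buyers to goods. For $\lambda\ge0$, let $y_b=e_b-\lambda$ and $y_c=-p_c$. Then the maximum weight of a closed set is $\sigma(\lambda)$, and $\Delta_b(y)>0$ if and only if $r(b)>\lambda$.
\end{lemma}
\begin{proof}
The buyers of a closed set $X$ spend only on goods in $X$. Hence
\begin{equation}\label{eq:closed}
y(X)\le\sum_{b\in X\cap B}(r(b)-\lambda)\le\sigma(\lambda).
\end{equation}
Let $c$ be adjacent to a buyer $b$ with $r(b)>0$. Then $c$ is sold out, as the flow is maximum. Every buyer $b'$ who pays for $c$ has $r(b')\ge r(b)$, since otherwise shifting a small payment from $b'$ to $b$ would decrease the sum of squares. Thus the set $X^*$ consisting of the buyers with $r(b)>\lambda$ and their neighbours attains equality in~\eqref{eq:closed}. If $r(b)>\lambda$, the second inequality is strict for every $X$ that avoids $b$. If $r(b)\le\lambda$, then $X^*$ is a maximum closed set that avoids $b$.
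\end{proof}

A \textit{flow} in $D$ is any vector $f\in\mathbb R_{\ge0}^A$. Let $\partial f(v)$ be its outflow minus its inflow at $v$. Vectors of the form $\partial f$ are \textit{supply vectors}. By Gale's theorem~\cite{Gale}, there is a flow with $\partial f\le z$ if and only if $z(Y)\ge0$ for every set $Y$ that no arc enters. Symmetrically, there is a flow with $\partial f\ge z$ if and only if $z(Y)\le0$ for every set $Y$ that no arc leaves. This gives two certificates for the value of a marginal.

\begin{lemma}\label{lem:cert}
Let $z$ arise from $y$ by subtracting $\Delta_\rho(y)$ from $y_\rho$. There are closed sets $S_1\ni\rho$ and $S_0\not\ni\rho$ and supply vectors $\xi^1,\xi^0$ such that
\begin{enumerate}
\item $\xi^1\le z$ on $S_1$, and $\xi^0\ge z$ outside $S_0$;
\item for $i\in\{0,1\}$, a flow with supply vector $\xi^i$ vanishes on the arcs entering $S_i$, and if its support has no directed cycle, all its values are at most $2\|y\|_1$.
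\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_1$ and $S_0$ attain the two maxima in the definition of $\Delta_\rho(y)$. Both are maximum closed sets for $z$. If no arc of $D[S_1]$ enters $Y\subseteq S_1$, then $S_1\setminus Y$ is closed, so $z(Y)\ge0$. Gale's theorem gives a flow in $D[S_1]$, and we let $\xi^1$ be its supply vector, extended by zeros. If no arc of $D-S_0$ leaves $Y\subseteq V\setminus S_0$, then $S_0\cup Y$ is closed, so $z(Y)\le0$. This gives $\xi^0$ in the same way.

Since $\xi^i(S_i)=0$ and no arc leaves $S_i$, no flow can enter it. The positive and the negative entries of $\xi^i$ have the same total absolute value. By the first property, this total is at most $\|z\|_1\le2\|y\|_1$. It bounds every value of an acyclic flow.
\end{proof}

\section{Subtraction-Free Computation of Marginals}\label{sec:real}
The intuition comes from trees. If $D$ is an oriented tree, $\Delta_\rho$ can be computed from the leaves to the root $\rho$. A subtree with marginal $\Delta$ contributes $\max(0,\Delta)$ to its parent if its arc points to the parent, and $\min(0,\Delta)$ otherwise. In a general digraph, we apply this rule to the tree of non-backtracking walks that end in $\rho$. We give the arcs small random lengths, cut off the tree, and force each leaf into or out of the closed set according to the signed length of its walk. Only the last step, the number of steps and the length of a walk then matter, so the tree folds into a table of polynomial size.

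\subsection{The Algorithm}
Let $D$ have $n$ nodes and $m\ge1$ arcs; for $m=0$ the marginal is $y_\rho$. Every arc $a=(v,w)$ gives a \textit{forward dart} from $v$ to $w$ and a \textit{backward dart} from $w$ to $v$. The reverse of a dart $\delta$ is $\bar\delta$. A function on arcs, such as a flow or a length, is extended to darts with a plus sign on forward darts and a minus sign on backward darts.

We use a parameter $U$, which is $\infty$ for the results of this section and finite in Section~\ref{sec:boolean}. The \textit{range} of a forward dart is $[0,U]$, and that of a backward dart is $[-U,0]$. Let $\mathrm{clip}_\delta(x)$ be the point of the range of $\delta$ nearest to $x$. It is computed by a $\min$ and a $\max$. Put $L=2mn$ and $T=n(2L+1)$.

\begin{enumerate}
\item Choose a length $\ell(a)\in\{1,\dots,2m\}$ for every arc, uniformly and independently.
\item For darts $\delta$, integers $d$ and $0\le i\le T$, define $\mu_i(\delta,d)$ by the first rule that applies. Here $v$ is the tail of $\delta$.
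\begin{enumerate}
\item[(a)] If $v=\rho$ or $|d|>L$, it is the upper end of the range of $\delta$ when $d<0$, and the lower end when $d\ge0$.
\item[(b)] If $i=0$, it is the lower end of the range.
\item[(c)] Otherwise,
\[ \mu_i(\delta,d)=\mathrm{clip}_\delta\Big(y_v+\sum_{\delta'\text{ into }v,\ \delta'\ne\bar\delta}\mu_{i-1}\big(\delta',d+\ell(\delta')\big)\Big). \]
\end{enumerate}
\item Let $G_\ell(y)=y_\rho+\sum_{\delta\text{ into }\rho}\mu_T(\delta,\ell(\delta))$.
\item Perform steps (1)--(3) independently $n(n+3)$ times, and output the maximum of the results.
\end{enumerate}
The lengths and the case distinctions do not depend on $y$. They only determine the wiring of the circuit. For $U=\infty$, we let $\infty+(-\infty)=-\infty$. By induction, every gate is identically $\infty$, identically $-\infty$, or finite for all $y$. The infinite constants can therefore be removed from any circuit with a finite output.

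\subsection{Complexity and Correctness Analysis}
We begin with the size. For fixed $v$, $i$ and $d$, the sums in rule (c) arise from one list by omitting one term. All of them are obtained from the prefix and suffix sums of this list with $O(\deg v)$ additions. One run thus has $O(TLm)=O(n^3m^3)$ gates, and the whole circuit has $O(n^5m^3)$.

For correctness, we show that no run overestimates the marginal and that some run attains it. A flow is \textit{shortest} if it minimizes $\sum_a\ell(a)f(a)$ among the flows with the same supply vector. As lengths are positive, shortest flows exist and are acyclic. We use the following forms of flow conservation, where $v$ is the tail of $\delta$:
\begin{equation}\label{eq:cons}
\partial f(\rho)=-\sum_{\delta'\text{ into }\rho}f(\delta'),\qquad
f(\delta)=\partial f(v)+\sum_{\delta'\text{ into }v,\ \delta'\ne\bar\delta}f(\delta').
\end{equation}
Every walk of darts decomposes into simple cycles and one simple path, and the length of a simple path lies in $[-L,L]$. In the next two lemmas, $U\ge2\|y\|_1$, and $S_i,\xi^i$ are as in Lemma~\ref{lem:cert}. In particular, a shortest flow for $\xi^0$ or $\xi^1$ has its value on every dart within the range of that dart.

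\begin{lemma}\label{lem:upper}
For all lengths, $G_\ell(y)\le\Delta_\rho(y)$.
\end{lemma}
\begin{proof}
Let $f$ be a shortest flow for $\xi^0$. Call an entry $\mu_i(\delta,d)$ \textit{high} if it exceeds $f(\delta)$ and the head of $\delta$ lies outside $S_0$. Suppose that $G_\ell(y)>\Delta_\rho(y)$. By~\eqref{eq:cons} and $\xi^0_\rho\ge z_\rho$, we have $\Delta_\rho(y)\ge y_\rho+\sum_{\delta\text{ into }\rho}f(\delta)$. So one of the entries in step (3) is high.

Consider a high entry, with dart $\delta$ and tail $v$. If $\delta$ is backward, then $f(\delta)<0$, so its arc carries flow. Hence the flow along $\delta$ can be increased, whichever kind of dart it is. Moreover, $v\notin S_0$. For a forward dart this holds because $S_0$ is closed, and for a backward dart because no flow enters $S_0$. If the entry is defined by rule (c), then the argument of $\mathrm{clip}_\delta$ also exceeds $f(\delta)$. Since $\partial f(v)\ge y_v$, equation~\eqref{eq:cons} shows that one of the entries in the sum is high.

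Continuing in this way, we reach a high entry $\mu_i(\delta,d)$ defined by rule (a) or (b). The darts encountered form a walk of length $d$ from the tail of $\delta$ to $\rho$. The flow can be increased along all of them, and $f$ is shortest, so every cycle formed by them has nonnegative length. Therefore $d\ge-L$, and $d\ge0$ if the walk starts in $\rho$. Under either rule, the entry is then the lower end of its range and cannot be high. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:lower}
If the shortest flow for $\xi^1$ is unique, then $G_\ell(y)\ge\Delta_\rho(y)$.
\end{lemma}
\begin{proof}
Let $f$ be this flow. Call an entry $\mu_i(\delta,d)$ \textit{low} if it is less than $f(\delta)$ and the head of $\delta$ lies in $S_1$. Suppose that $G_\ell(y)<\Delta_\rho(y)$. Now $\Delta_\rho(y)\le y_\rho+\sum_{\delta\text{ into }\rho}f(\delta)$, so an entry in step (3) is low.

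If the dart of a low entry is forward, its arc carries flow. Hence the flow along the dart of any low entry can be decreased. Its tail $v$ lies in $S_1$, because no flow enters $S_1$ and no arc leaves it. If rule (c) applies, then $\partial f(v)\le y_v$ and~\eqref{eq:cons} yield a low entry in the sum. We reach a low entry $\mu_i(\delta,d)$ defined by rule (a) or (b). The darts encountered form a walk of length $d$ to $\rho$. It has $q=T+1-i$ darts, and no dart is immediately followed by its reverse.

The flow can be decreased along every cycle formed by these darts, so such a cycle has length at most $0$. Call a simple cycle \textit{proper} if it does not consist of a dart and its reverse. Decreasing the flow along a proper cycle gives a different flow. By uniqueness and integrality, proper cycles have length at most $-1$.

Any segment of the walk that repeats a node contains a simple cycle of consecutive darts, and this cycle is proper. Remove one such cycle from each of $\lfloor q/n\rfloor$ disjoint segments of $n$ darts, and decompose the remaining walk. We obtain
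\[ d\le L-\lfloor q/n\rfloor. \]
If the walk starts in $\rho$, removing one proper cycle and decomposing the rest gives $d<0$. If $|d|>L$, the displayed bound gives $d<0$. So under rule (a) the entry is the upper end of its range and cannot be low. Under rule (b), we have $q=T+1$ and hence $d<-L$, so rule (a) would have applied. Both cases are impossible.
\end{proof}

The next lemma combines the isolation argument of~\cite{MVV,GSW} with a union bound over sign patterns, a standard way of removing randomness from circuits with real inputs~\cite{Jukna}.

\begin{lemma}\label{lem:isolate}
With probability at least $1-2^{-n}$, every supply vector has a unique shortest flow in at least one of the $n(n+3)$ runs.
\end{lemma}
\begin{proof}
Fix a supply vector $\xi$. The shortest flows form a bounded face of $\{f\ge0:\partial f=\xi\}$. The vertices of this polyhedron are the flows whose support is a forest, and distinct vertices have distinct supports. If uniqueness fails, some arc $a$ is therefore used by one shortest flow and avoided by another.

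For fixed lengths of the other arcs, this happens for at most one value of $\ell(a)$. Indeed, if some shortest flow avoids $a$, then after any increase of $\ell(a)$ all shortest flows avoid $a$. Thus one run fails for $\xi$ with probability at most $m/(2m)=1/2$.

Whether a given forest is the support of a flow for $\xi$ depends only on the signs of the sums $\xi(Y)$, $Y\subseteq V$. Each component must have sum zero, and after the deletion of an arc, the part containing its tail must have positive sum. Whether a flow is shortest depends only on its support, by the negative cycle criterion. So supply vectors with the same sign pattern fail in the same runs. A family of $H$ linear forms on $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Hi\le(2H+1)^n$ sign patterns. For $H=2^n$, this is at most $2^{n(n+2)}$. Each pattern fails in all runs with probability at most $2^{-n(n+3)}$.
\end{proof}

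\begin{theorem}\label{thm:real}
For every digraph with $n$ nodes and $m\ge1$ arcs and every node $\rho$, there is a $(\min,\max,+)$-circuit of size $O(n^5m^3)$ that computes $\Delta_\rho(y)$ for all $y\in\mathbb R^V$. The algorithm produces one with probability at least $1-2^{-n}$.

In particular, for every equality graph and every buyer $b$, circuits of size $O(n^5m^3)$ in the budgets, the negated prices and $-\lambda$ compute $\sigma(\lambda)$ and a number that is positive exactly if $r(b)>\lambda$, for all positive budgets and prices and all $\lambda\ge0$.
\end{theorem}
\begin{proof}
The size was bounded above, and Lemmas~\ref{lem:upper}--\ref{lem:isolate} give the first statement. For an equality graph, use the weights of Lemma~\ref{lem:balanced}. The choice $\rho=b$ decides whether $r(b)>\lambda$. For $\sigma(\lambda)$, add a node $\rho$ of weight zero with an arc from every good. Only the empty closed set avoids $\rho$, so $\Delta_\rho=\sigma(\lambda)$.
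\end{proof}

The theorem also covers arbitrary networks in which only the arcs at $s$ and $t$ vary, the setting of~\cite{GGT}, if the circuit may contain the other capacities and their negatives as constants. Give each node its source capacity minus its sink capacity as weight. For an inner arc $(v,w)$ of capacity $u$, add $-u$ to the weight of $v$, and replace the arc by a new node of weight $u$ with arcs to $v$ and $w$. Then $\Delta_\rho>0$ exactly if $\rho$ is on the source side of every minimum cut.

\subsection{The Minimum Gates Are Necessary}
The total surplus $\sigma(0)$ is a maximum of sums of inputs, so it can be computed without $\min$ gates. The decomposition method of Jerrum and Snir~\cite{JerrumSnir} shows that this is expensive.

\begin{proposition}
Let the goods be the vertices and the buyers the edges of the complete graph $K_q$, where $q\ge6$ is even and each buyer is adjacent to its two endpoints. Every $(\max,+)$-circuit that computes $\sigma(0)$ from the budgets and the negated prices has at least $2^{q/4}=2^{\Omega(\sqrt n)}$ gates, counting inputs.
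\end{proposition}
\begin{proof}
Unfold the circuit into a tree and keep one child of every $\max$ gate. Each such \textit{parse tree} gives a linear form $a\cdot y$ with a nonnegative integer vector $a$, and the circuit computes the maximum of these forms. By continuity, it gives the maximum weight of a closed set also when some budgets and prices are zero. Taking $y_b=1$, $y_c=-1$ and all other weights zero shows that $a_b\le a_c$ whenever $c$ is an endpoint of $b$.

Let $S$ be a set of $q/2$ goods. Together with the edges inside it, $S$ is the unique maximum closed set for an open set of inputs. So the indicator vector of this closed set belongs to a parse tree. Descend in this tree, always to the child with more buyers, until the subtree contains between one third and two thirds of the edges inside $S$. Assign $S$ to the gate reached. Colour the edges in the subtree red and the other edges inside $S$ blue. Call a vertex of $S$ \textit{mixed} if it meets both colours. There cannot be both an entirely red and an entirely blue vertex. Hence all edges of one colour join mixed vertices, and there are at least $|S|/\sqrt3\ge q/4$ mixed vertices.

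Let $S'$ be assigned to the same gate, and exchange the two subtrees. If $c$ is mixed in $S$, both new parse trees contain an edge at $c$, and hence both contain $c$. The parse tree of $S$ contained $c$ only once, so $c\in S'$. Thus all sets assigned to a gate share at least $q/4$ goods. They make up at most a $2^{-q/4}$ fraction of the sets of size $q/2$.
\end{proof}

\section{Equality Networks and Monotone Boolean Circuits}\label{sec:boolean}
Let the budgets of an equality network be nondecreasing affine functions of $x\in\{0,1\}^k$, and let the prices be nonincreasing affine functions. Their coefficients may be any real numbers for which all budgets and prices stay positive. Fix a buyer $b$ and a number $\lambda\ge0$. We say that the network \textit{represents} the Boolean function $[r(b)>\lambda]$, where brackets denote truth values. A \textit{monotone Boolean circuit} has binary AND and OR gates and may use the constants $0$ and $1$.

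For small integer weights, Section~\ref{sec:real} gives such circuits directly.

\begin{lemma}\label{lem:unary}
Suppose that every weight of an $n$-node digraph is an integer constant plus a nonnegative integer combination of some bits, and always has absolute value at most $W\ge1$. Then for every $\theta$, the predicate $[\Delta_\rho(y)\ge\theta]$ has a monotone Boolean circuit in these bits of size polynomial in $n$ and $W$.
\end{lemma}
\begin{proof}
Use the algorithm with $U=2n\lceil W\rceil$ and lengths as in Lemma~\ref{lem:isolate}. All intermediate values are polynomially bounded integers. Encode a value $u$ by the bits $[u\ge i]$. Then $\min$ is a bitwise AND, $\max$ is a bitwise OR, and $[u+u'\ge i]=\bigvee_{i'}[u\ge i']\wedge[u'\ge i-i']$.
\end{proof}

For large weights we use scaling and contract nodes that no maximum closed set separates, in the manner of strongly polynomial flow algorithms~\cite{Orlin}. The difficulty is that ``$u$ and $v$ have been contracted'' is not a monotone predicate, and we need both it and its negation. We obtain them from two different monotone tests: forcing one node in pulls the other in, and forcing one node out does not push the other out. The tests are complementary on the nodes that are still undecided. In this respect they resemble the pseudo-complements of Berkowitz~\cite{Berkowitz}.

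\subsection{The Algorithm}
Let $D$ be a simple digraph on $n$ nodes with weights $y=y^0+\sum_{i=1}^kx_iy^i$, where $y^1,\dots,y^k\ge0$. We want to compute $[\Delta_\rho(y)>0]$. This function of $x$ is determined by the signs of all differences $y(X)-y(X')$ for all $x$. These differences, and the coefficients $y^i_v$ themselves, are linear forms with entries $0,\pm1$ in $n(k+1)$ unknowns. By Cramer's rule, the same signs are realized by integers with polynomially many bits. So we may assume that all $y^i_v$ are integer multiples of $2n$, and that $\|y\|_\infty\le2^J$ for all $x$, with $J$ polynomial in $n+k$. Put
\[ Q=2n^2(J+1),\qquad R=2n(n+2)Q,\qquad \Lambda=2nR. \]

A \textit{state} consists of disjoint node sets $I$ and $O$ and a partition of the remaining, \textit{undecided}, nodes into \textit{groups}. A set \textit{conforms} to the state if it is closed, contains $I$, avoids $O$ and splits no group. The state is stored in bits $\bin_v=[v\in I]$ and $\may_v=[v\notin O]$ and in two bits $\same_{uv}$, $\diff_{uv}$ for every unordered pair of nodes. We set $\same_{vv}=1$ and $\diff_{vv}=0$. The stored state is \textit{valid for $j$} if
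\begin{enumerate}
\item[(V1)] $\same_{uv}=1-\diff_{uv}=[u\text{ and }v\text{ lie in one group}]$ whenever $u$ or $v$ is undecided;
\item[(V2)] every maximum closed set conforms;
\item[(V3)] $|y(K)|\le R2^j$ for every group $K$.
\end{enumerate}
We start with $I=O=\emptyset$ and singleton groups, which is valid for $J$. For $j=J,\dots,0$, we perform the following phase. At the end, we output $\bin_\rho$.

\begin{enumerate}
\item For every node $v$, let $z_v$ be $-R$ plus the number of integers $\theta\in(-R,R]$ for which
\begin{equation}\label{eq:threshold}
\sum_w(y^0_w-\theta2^j)\chi_w+\sum_w\sum_{i=1}^k y^i_w\,(x_i\wedge\same_{vw})\ge0.
\end{equation}
Here $\chi_w$ stands for $\same_{vw}$ if $y^0_w\ge\theta2^j$, and for $1-\diff_{vw}$ otherwise.
\item For $X\subseteq V$, write $X_v=[v\in X]$ and define
\begin{align*}
F(X)={}&z(X)-\Lambda\sum_{(u,v)\in A}X_u(1-X_v)
+\Lambda\sum_{\{u,v\}}\big(2\,\same_{uv}X_uX_v-(1-\diff_{uv})(X_u+X_v)\big)\\
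&+5\Lambda n^2\sum_v(\bin_v+\may_v-1)X_v,
\end{align*}
where $\{u,v\}$ runs over the pairs of distinct nodes. The \textit{loss} of $X$ is $\varphi(X)=\max F-F(X)$.
\item Write $\varphi(u\bar v)$ for the least loss of a set that contains $u$ and avoids $v$, and similarly for other conditions. Define
\[ \alpha_u=\varphi(\bar u)-\varphi(u),\qquad
\beta_{uv}=\varphi(u\bar v)-\varphi(uv),\qquad
\gamma_{uv}=\varphi(\bar u\bar v)-\varphi(u\bar v). \]
\item Choose $\tau$ uniformly from $\{n,2n,\dots,Qn\}$, independently of earlier phases. The new bits are
\begin{align*}
\bin_u&=[\alpha_u\ge n], & \same_{uv}&=[\beta_{uv}>\tau]\wedge[\beta_{vu}>\tau],\\
\may_u&=[\alpha_u>-n], & \diff_{uv}&=[\gamma_{uv}\ge-\tau]\vee[\gamma_{vu}\ge-\tau].
\end{align*}
\end{enumerate}

\subsection{Complexity and Correctness Analysis}
We first check that, for fixed $\tau$, a phase is a monotone Boolean circuit of polynomial size. Condition~\eqref{eq:threshold} is a threshold function with nonnegative weights in the bits $\same_{vw}$, $\diff_{vw}$ and $x_i\wedge\same_{vw}$. Beimel and Weinreb~\cite{BW} proved that every such function has a monotone Boolean circuit of size polynomial in its number of variables, whatever the weights are.

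Next, $F(X)=\sum_va_vX_v+\sum_{\{u,v\}}a_{uv}X_uX_v$ with $a_{uv}\ge0$. Every coefficient is polynomially bounded, and is an integer constant plus a nonnegative integer combination of bits already computed. Form the digraph with a node of weight $a_v$ for every $v$ and a node of weight $a_{uv}$ for every pair, with arcs from each pair to its two elements. Then $F(X)$ is the largest weight of a closed set whose intersection with $V$ is $X$. So $\alpha_u$ is the marginal of $u$. Likewise, $\beta_{uv}$ is the marginal of $v$ after deleting $u$, and $\gamma_{uv}$ is the marginal of $u$ after deleting $v$ and all pairs that contain it. Lemma~\ref{lem:unary} gives the circuits for step (4).

\begin{lemma}\label{lem:phase}
If the state before phase $j$ is valid for $j$, then with probability at least $1-n^2/(2Q)$ the new state is valid for $j-1$. If the state before phase $0$ is valid for $0$, the output is $[\Delta_\rho(y)>0]$.
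\end{lemma}
\begin{proof}
In this proof, ``conforming'' refers to the old state. By (V2), conforming sets exist.

\textit{The loss function.} We always have $|z_v|\le R$, so the first three terms of $F$ vary by at most $nR+\Lambda n^2+2\Lambda n^2\le4\Lambda n^2$. Because of the last term, a set that misses a node of $I$ or contains a node of $O$ has loss at least $\Lambda n^2$. On the other sets, pairs inside $I\cup O$ contribute a constant. By (V1), $F(X)$ then equals $z(X)$ plus a constant, minus $\Lambda$ for every arc leaving $X$ and for every separated pair within a group. It follows that every nonconforming set has loss at least $\Lambda-nR=nR>\tau$.

On conforming sets, $F-z$ is constant. These sets are closed under union and intersection, and they satisfy
\begin{equation}\label{eq:modular}
\varphi(X\cup X')+\varphi(X\cap X')=\varphi(X)+\varphi(X').
\end{equation}
For a node $v$ of a group $K$, (V1) and (V3) give $z_v=\lfloor y(K)/(|K|2^j)\rfloor$. Hence, for conforming $X$ and $X'$,
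\begin{equation}\label{eq:round}
\big|F(X)-F(X')-2^{-j}(y(X)-y(X'))\big|<n.
\end{equation}
In particular, every maximum closed set for $y$ has loss less than $n$.

\textit{The new state.} Let $\mathrm{sep}(u,v)=\min(\varphi(u\bar v),\varphi(v\bar u))$. These values do not depend on $\tau$, and each lies in $(\tau,\tau+n]$ for at most one choice of $\tau$. With probability at least $1-n^2/(2Q)$ none does, and we assume this. A set that separates $u$ from $w$ separates $v$ from one of them. Therefore ``$u=v$ or $\mathrm{sep}(u,v)>\tau$'' is an equivalence relation.

If $\mathrm{sep}(u,v)\le\tau$, the new bits are $\same_{uv}=0$ and $\diff_{uv}=1$, because $\beta_{uv}\le\varphi(u\bar v)$ and $\gamma_{uv}\ge-\varphi(u\bar v)$. Now let $u$ be undecided in the new state. One of $\varphi(u)$ and $\varphi(\bar u)$ is zero, so both are less than $n$. If $\mathrm{sep}(u,v)>\tau$, the sets attaining these two losses do not separate $u$ and $v$. Hence $\varphi(uv)<n$ and $\varphi(\bar u\bar v)<n$, and $v$ is undecided as well. Since in fact $\mathrm{sep}(u,v)>\tau+n$, the new bits are $\same_{uv}=1$ and $\diff_{uv}=0$. Thus (V1) holds, with the equivalence classes of undecided nodes as the new groups. Property (V2) holds because maximum closed sets have loss less than $n\le\tau$.

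For (V3), let $K$ be a new group and $u\in K$. Take sets attaining $\varphi(u)$ and $\varphi(\bar u)$ and, for every $v\notin K$, a set attaining $\mathrm{sep}(u,v)$. These are at most $n+1$ sets of loss at most $\tau$. They all conform, and none splits $K$. Let $P$ be the intersection of those that contain $u$, and $P'$ the union of the others. Then $K=P\setminus P'$. By~\eqref{eq:modular}, both $\varphi(P)$ and $\varphi(P\cap P')$ lie in $[0,(n+1)\tau]$. Applying~\eqref{eq:round} to $P$ and $P\cap P'$ gives $|y(K)|\le(n+2)\tau2^j\le R2^{j-1}$.

\textit{The output.} Let $j=0$. If $\alpha_\rho\ge n$, every set avoiding $\rho$ has loss at least $n$, so all maximum closed sets contain $\rho$. Conversely, if $\Delta_\rho(y)>0$, then $\Delta_\rho(y)\ge2n$. By~\eqref{eq:round}, every conforming set that avoids $\rho$ has loss greater than $n$, and so has every nonconforming set. Hence $\varphi(\rho)=0$ and $\alpha_\rho\ge n$.
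\end{proof}

\begin{theorem}\label{thm:boolean}
A Boolean function of $k$ variables that is represented by an equality network with $n$ nodes has a monotone Boolean circuit of size $(n+k)^{O(1)}$. Conversely, a function with a monotone Boolean circuit of $g$ gates, counting inputs, is represented by an equality network with $O(g)$ nodes and edges.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:balanced}, a represented function has the form $[\Delta_\rho(y)>0]$ considered above. By Lemma~\ref{lem:phase}, the random circuit errs on a fixed $x$ with probability at most $(J+1)n^2/(2Q)=1/4$. The majority of $O(k)$ independent copies is a monotone circuit of polynomial size that errs on a fixed $x$ with probability less than $2^{-k}$. Some choice of the thresholds $\tau$ is therefore correct for all $x$.

For the converse, we use geometrically decreasing capacities, as in the P-completeness proof for maximum flow~\cite{GSS}. Append an OR gate with both wires from the output. Number the gates $0,\dots,g$ in topological order, and let $\omega_j=5^{g-j}$. Gate $j$ becomes a good $c_j$. If it is an input with value $x_i$, the price is $2\omega_j$, and one buyer with budget $(1+2x_i)\omega_j$ is adjacent to $c_j$ alone. Constants are treated in the same way. Otherwise the price is $\theta_j\omega_j$, where $\theta_j=1$ for OR and $\theta_j=3$ for AND. Each wire from a gate $a$ to $j$ becomes a buyer with budget $2\omega_j$ who is adjacent to $c_a$ and $c_j$. Let $\lambda=0$.

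A maximum closed set contains every buyer all of whose goods it contains. With $X_j=[c_j\in X]$, the weight of a closed set $X$ with this property is a sum with one term for each gate. The term is $\omega_jX_j(2x_i-1)$ for an input, and $\omega_jX_j(2X_a+2X_{a'}-\theta_j)$ for a gate with wires from $a$ and $a'$. The last factor is odd, and it is positive exactly if the gate evaluates to $1$ on its arguments. Suppose that $X$ first deviates from the true gate values at $j$. It then loses at least $\omega_j$ in term $j$ and gains at most $\sum_{j'>j}4\omega_{j'}<\omega_j$ in later terms. So the true values give the unique maximum closed set. By Lemma~\ref{lem:balanced}, a buyer for a wire into the last gate has positive surplus exactly if the circuit outputs $1$.
\end{proof}

The equivalence transfers lower bounds in both directions. The first statement below limits what can be modelled by monotone changes of budgets and prices. The second shows that the circuits of Theorem~\ref{thm:real} cannot be made shallow.

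\begin{corollary}
\begin{enumerate}
\item Every equality network that represents the existence of a perfect matching in a subgraph of $K_{q,q}$, as a function of the $q^2$ edge variables, has $2^{q^{\Omega(1)}}$ nodes.
\item For an infinite family of equality graphs, each with a distinguished buyer $b$, every $(\min,\max,+)$-circuit in the budgets and negated prices whose output is positive exactly if $r(b)>0$ has depth $n^{\Omega(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The bipartite perfect matching function needs monotone Boolean circuits of size $2^{q^{\Omega(1)}}$~\cite{CGRSS}, so Theorem~\ref{thm:boolean} gives the first statement. By~\cite{BEGJ}, there are functions of $k$ variables that have monotone Boolean circuits of polynomial size, but need depth $k^{\Omega(1)}$ even when every nondecreasing real function of two arguments is allowed as a gate. Represent them as in the proof of Theorem~\ref{thm:boolean}, where prices are constant and each budget depends on at most one variable. A $(\min,\max,+)$-circuit of depth $h$ for this network gives a circuit of that kind of depth $h+O(1)$.
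\end{proof}

\begin{thebibliography}{99}

\bibitem{DPSV} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi, V.~V. Vazirani, Market equilibrium via a primal--dual algorithm for a convex program, J. ACM 55 (2008) 22:1--22:18.

\bibitem{DM15} R.~Duan, K.~Mehlhorn, A combinatorial polynomial algorithm for the linear Arrow-Debreu market, Inform. and Comput. 243 (2015) 112--132.

\bibitem{DaM} O.~Darwish, K.~Mehlhorn, Improved balanced flow computation using parametric flow, arXiv:1512.05974, 2015.

\bibitem{GGT} G.~Gallo, M.~D. Grigoriadis, R.~E. Tarjan, A fast parametric maximum flow algorithm and applications, SIAM J. Comput. 18 (1989) 30--55.

\bibitem{JS} S.~Jukna, H.~Seiwert, Sorting can exponentially speed up pure dynamic programming, Inform. Process. Lett. 159--160 (2020).

\bibitem{HS} C.~Hertrich, L.~Sering, ReLU neural networks of polynomial size for exact maximum flow computation, Math. Program., doi:10.1007/s10107-024-02096-x; arXiv:2102.06635.

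\bibitem{Virtual} Virtual extended formulations from efficient optimization, arXiv:2612.21167, 2026.

\bibitem{Weitz} D.~Weitz, Counting independent sets up to the tree threshold, in: STOC 2006, 140--149.

\bibitem{JungShah} K.~Jung, D.~Shah, Inference in binary pair-wise Markov random fields through self-avoiding walks, preprint, 2006.

\bibitem{Razborov} A.~A. Razborov, Lower bounds on monotone complexity of the logical permanent, Math. Notes 37 (1985) 485--493.

\bibitem{CGRSS} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, D.~Sokolov, Monotone circuit complexity of matching, arXiv:2507.16105, 2025.

\bibitem{BW} A.~Beimel, E.~Weinreb, Monotone circuits for monotone weighted threshold functions, Inform. Process. Lett. 97 (2006) 12--18.

\bibitem{GSW} D.~Gamarnik, D.~Shah, Y.~Wei, Belief propagation for min-cost network flow: convergence and correctness, Oper. Res. 60 (2012) 410--428.

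\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, V.~V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105--113.

\bibitem{Picard} J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems, Management Sci. 22 (1976) 1268--1272.

\bibitem{Gale} D.~Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073--1082.

\bibitem{Jukna} S.~Jukna, Coin flipping in dynamic programming is almost useless, ACM Trans. Comput. Theory 12 (2020).

\bibitem{JerrumSnir} M.~Jerrum, M.~Snir, Some exact complexity results for straight-line computations over semirings, J. ACM 29 (1982) 874--897.

\bibitem{Orlin} J.~B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Oper. Res. 41 (1993) 338--350.

\bibitem{Berkowitz} S.~J. Berkowitz, On some relationships between monotone and non-monotone circuit complexity, Technical report, University of Toronto, 1982.

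\bibitem{GSS} L.~M. Goldschlager, R.~A. Shaw, J.~Staples, The maximum flow problem is log space complete for P, Theoret. Comput. Sci. 21 (1982) 105--111.

\bibitem{BEGJ} M.~L. Bonet, J.~L. Esteban, N.~Galesi, J.~Johannsen, On the relative complexity of resolution refinements and cutting planes proof systems, SIAM J. Comput. 30 (2000) 1462--1484.

\end{thebibliography}

\end{document}
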